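# On Estimating Image Averages and the Kullback–Leibler Discrepancy in Three-Dimensional Poisson Transmission Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

In transmission tomography the photon counts are Poisson, and their log intensity is determined by line integrals of the object. A smooth average of the object is therefore a weighted integral of a log intensity, which is also the difficult term in the Kullback–Leibler (KL) discrepancy of Hannig & Lee (2006). This article determines how accurately such an integral can be estimated from $n$ photons. The radiation is monochromatic, the detector is ideal, and the object is three-dimensional and bounded, with known $L_2$ smoothness $\beta\in[0,1/2]$. If all lines are exposed equally, the minimax root mean squared error has exact order $n^{-(4\beta+2)/(4\beta+5)}+n^{-1/2}$ for $\beta>0$, and it is $n^{-2/5+o(1)}$ for $\beta=0$. Thus the parametric rate, which the usual Gaussian model for log counts gives for every object, is attainable if and only if $\beta\ge1/4$. Up to a logarithmic factor, the lower bound holds for every nonadaptive scan made of parallel beams or external cone beams of bounded density, whatever the source trajectory. Concentrating the same photons on ideal pencil beams restores the parametric rate. The upper bound rests on Fourier decoupling.

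*Key words and phrases:* decoupling; Kullback–Leibler discrepancy; minimax rate; partial volume effect; Poisson counts; X-ray transform.

*AMS classification:* Primary 62G20, secondary 44A12, 42B10.

*Running title:* Poisson Transmission Tomography

## 1 Introduction

The subject of this article is the following Poisson model. An object in the unit ball $B\subset\mathbb R^3$ has unknown attenuation $\mu\ge0$. Photons, $n$ of them on average, are sent along random lines $\ell$ with a known distribution $\nu$, called the design. The lines of the photons that pass through form a Poisson process $Y$ with

$$E\,Y(d\ell)=nf(\ell)\,\nu(d\ell),\qquad f=e^{-X\mu},\qquad X\mu(\ell)=\int_\ell\mu. \tag{1}$$

The function $X\mu$ is the sinogram. The *uniform design* $\nu_0$ draws a direction uniformly, and then draws uniformly among the lines in that direction that meet $B$. We wish to estimate

$$T(\mu)=\int\psi(x)\mu(x)\,dx, \tag{2}$$

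where $\psi\in C_c^\infty(\mathbb R^3)$ is fixed and does not vanish identically on $B$. Examples are the total attenuation and the mean attenuation of a region with a soft boundary.

This problem is closely tied to one studied by Hannig & Lee (2006). They measure the quality of a positive fit $g$ to a Poisson signal $f$ by a KL discrepancy, which here reads

$$\Delta_{\rm KL}(g,f)=\int\{f-g+g(\log g-\log f)\}\,d\nu_0. \tag{3}$$

Apart from the term containing $\log f$, everything in (3) is known or can be estimated by the total count. For smooth $g$ that term is an image average:

$$-\int g\log f\,d\nu_0=T(\mu), \tag{4}$$

where $\psi$ is the backprojection of $g$. Conversely, every $\psi$ arises from a smooth $g$, possibly of variable sign. Both facts are derived in Appendix A.

The logarithm of a Poisson mean has no unbiased estimator. Hannig and Lee therefore lump neighboring counts, and they justify this by assuming that $f$ is Lipschitz. In medical imaging, one of their motivating applications, that assumption fails for objects with edges or fine texture. Large lumps then create a bias, because the logarithm of an average is not the average of the logarithms. Small lumps contain too few photons. Our aim is to find out how much of this conflict is intrinsic, both for the best estimator and for the best scan.

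Each source of bias is familiar to imaging scientists. The first is the nonlinear partial volume effect (Glover & Pelc 1980, Joseph & Spital 1981, Lionheart et al. 2017), and the second is measured by Zhang et al. (2018). Statistical theory has mostly treated linear models. These include emission tomography (Johnstone & Silverman 1990) and the observation of $X\mu$ in Gaussian noise, where smooth averages can be estimated efficiently at the parametric rate (Monard, Nickl & Paternain 2019). Gomez, Swanson & Tamasan (2026) study photon counts for Lipschitz objects in the plane. Deledalle (2017) estimates the analogue of (3) without bias, up to a term not involving the fit, in continuous exponential families. His method does not cover Poisson data.

For smooth integral functionals of a function with smoothness $s$ in $d$ variables, the classical rate is $n^{-4s/(4s+d)}+n^{-1/2}$ (Bickel & Ritov 1988, Birgé & Massart 1995, Kerkyacharian & Picard 1996, Laurent 1996). That theory does not settle the present problem. A sinogram has $L_2$ smoothness $s=\beta+1/2$ in $d=4$ variables, which suggests the rate $n^{-1/3}$ at $\beta=0$ and a threshold at $\beta=1/2$. We obtain $n^{-2/5+o(1)}$ and $\beta=1/4$. Moreover, the classical treatment of nonpolynomial functionals starts from a pilot estimate that is accurate in a strong norm. No uniformly accurate pilot exists here, since an arbitrarily thin fiber changes some line integrals by a constant.

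Our proofs combine several known tools. The restriction on the spectrum of a sinogram goes back to John (1938), and we exploit it through the decoupling theorem of Bourgain & Demeter (2017). We also use curvelet-shaped test functions (Candès & Donoho 2002), bounded greedy approximation (Frieze & Kannan 1999, Trevisan, Tulsiani & Vadhan 2009), Maurey's sampling argument (Pisier 1981), and minimum distance fitting (Yatracos 1985). The lower bounds use the second moment method for mixtures (Ingster & Suslina 2003).

Section 2 states the results and Section 3 lists open questions. All proofs are in the appendices.

## 2 Theoretical Results

Fix $M,D>0$ and $0\le\beta\le1/2$. Let $\mathcal M_\beta$ be the class of measurable $\mu:\mathbb R^3\to[0,M]$ that vanish outside $B$ and satisfy

$$\|\mu(\cdot+h)-\mu\|_2\le D|h|^\beta\quad\text{for all }h\ne0. \tag{5}$$

For $\beta=0$ and $D\ge3M$, condition (5) is no restriction. Piecewise smooth objects with smooth interfaces satisfy it with $\beta=1/2$ and a suitable $D$. Define

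$$\mathcal R_n(\nu)=\inf_{\hat T}\sup_{\mu\in\mathcal M_\beta}\big[E\{\hat T-T(\mu)\}^2\big]^{1/2},\qquad \alpha=\min\Big(\frac{4\beta+2}{4\beta+5},\frac12\Big). \tag{6}$$

Estimators may be randomized and may depend on $\beta$, $M$ and $D$. Constants may depend on these quantities, on $\psi$, and on the choice of a smooth $g$ in (4). All statements are for sufficiently large $n$.

### 2.1 Estimating an Image Average

Suppose that $\tilde\mu$ is a pilot estimate with signal $\tilde f$. Put $u=\mu-\tilde\mu$ and $v=1-f/\tilde f$. Then

$$T(\mu)=T(\tilde\mu)+\int g\Big(v+\frac{v^2}2\Big)d\nu_0+\frac13\int g\,(Xu)^3d\nu_0+O\Big\{\int(Xu)^4d\nu_0\Big\}. \tag{7}$$

We estimate the linear and quadratic terms from photons not used by the pilot. For the quadratic term we project onto the sinograms of voxel images. At resolution $1/R$ these form a space of dimension at most $R^3$, whereas lumping would need about $R^4$ cells.

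The main work is to build a pilot that makes the last two terms of (7) small. We split each horizontal slice of $u$ into a part with few directional components and a remainder. Decoupling shows that the sinogram of the remainder has a small fourth moment. The sinogram of the first part can be approximated from a few slices, so it has a short description and can be learned. A second fitting step makes the cubic term small by cancellation. The construction is given in Appendices B and C.

**Theorem 1.** *Suppose that $\nu=\nu_0$. If $0<\beta\le1/2$, there is an estimator $\hat T$ such that*

$$\sup_{\mu\in\mathcal M_\beta}E\{\hat T-T(\mu)\}^2\le Cn^{-2\alpha}. \tag{8}$$

*If $\beta=0$, then for every $\epsilon>0$*

$$\mathcal R_n(\nu_0)\le C_\epsilon\,n^{-2/5+\epsilon}. \tag{9}$$

*If $1/4<\beta\le1/2$, the estimator in (8) also satisfies, for each $\mu\in\mathcal M_\beta$,*

$$n^{1/2}\{\hat T-T(\mu)\}\to N\Big(0,\int g^2f^{-1}\,d\nu_0\Big)\quad\text{in distribution.} \tag{10}$$

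### 2.2 Lower Bounds for All Broad-Beam Scans

A *source* is either a point $p$ with $|p|\ge2$ or a point at infinity. The lines through $p$ that meet $B$ have a uniform distribution, given by solid angle in the first case and by cross-sectional area in the second. A *beam* is a distribution $\nu_p$ whose density with respect to this uniform distribution is at most $C_0$. A *broad-beam design* is a mixture $\nu=\int\nu_p\,\varpi(dp)$, where $\varpi$ is any distribution of sources.

The design may depend on $n$, but not on the data. Circular, helical and sparse-view scans are included, and so is $\nu_0$.

**Theorem 2.** *Suppose that $0\le\beta\le1/2$. Then*

$$\mathcal R_n(\nu_0)\ge cn^{-\alpha}. \tag{11}$$

*Furthermore, for each $C_0\ge1$ there is $c'>0$ such that*

$$\inf_\nu\mathcal R_n(\nu)\ge c'n^{-\alpha}(\log n)^{-7}, \tag{12}$$

*where the infimum is over all broad-beam designs with constant $C_0$.*

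The proof is in Appendix D. Theorems 1 and 2 show that $\alpha$ is the best exponent over all broad-beam designs and all estimators, and that the uniform design attains it.

Under $\nu_0$, the total count divided by $n$ estimates $\int f\,d\nu_0$ with variance at most $1/n$. Hence (3) and (4) give the following consequence.

**Corollary 1.** *Suppose that $\nu=\nu_0$ and that $g$ is a fixed positive smooth function of the line. Then (8) and (9) hold with $\Delta_{\rm KL}(g,f)$ in place of $T(\mu)$. If $\beta<1/4$, so does (11).*

**Remark 1.** The exponent has a simple informal explanation. Random texture with grain size $\delta$ and amplitude $\delta^\beta$ gives each line integral a variance of order $\delta^{1+2\beta}$. By convexity of the exponential, the object looks more transparent by an amount of that order. The texture can be detected only when $n^2\delta^{5+4\beta}$ is large. For (12), the grain size is made to depend on position and orientation, so that the texture is finest where the scan is most sensitive.

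### 2.3 Concentrating the Exposure

The dose fractionation principle of Hegerl & Hoppe (1976) says, in a linear model, that a given exposure may be divided among many measurements without loss. In model (1), the way it is divided can change the rate of convergence.

**Theorem 3.** *Suppose that $\mu\in\mathcal M_0$. One can choose $m\asymp n/\log^2n$ lines $\ell_j$ at random, independently of $\mu$, with the following property. From conditionally independent Poisson counts $y_j$ with means $(n/m)f(\ell_j)$, one can estimate $T(\mu)$ with mean squared error at most $C/n$, uniformly in $\mu$.*

The expectation includes the choice of lines. The proof is in Appendix E. These beams have zero width, so the result does not conflict with (12).

### 2.4 Computational Issues

The estimator in Theorem 3 is a weighted sum of harmonic numbers and is easy to compute. The pilots in Theorem 1 are defined by exponentially many constraints. They show what the data permit, and we do not propose them as practical algorithms.

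## 3 Concluding Remarks

For a rough three-dimensional object, the difficulty of estimating a log intensity cannot be removed by any bias correction or any broad-beam trajectory. This article has found the resulting minimax exponent, and the smoothness at which the parametric rate returns.

Several questions remain open. The factor $n^\epsilon$ in (9) and the logarithm in (12) may be unnecessary. We have not treated unknown $\beta$ or sequentially chosen sources, and the variance in (10) is not claimed to be the smallest possible. Finally, Corollary 1 concerns a fixed smooth fit. Its use for bandwidth selection would require bounds for fits whose resolution increases with $n$.

## A Derivation of (4) and Two $L_2$ Bounds

In the appendices a quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the variables involved.

Extend $\nu_0$ to the motion-invariant measure $\bar\nu$ on all lines. The Fourier slice theorem (Natterer 1986, Ch. II) gives

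$$\int Xu\,Xw\,d\bar\nu=c\int\hat u(\xi)\,\overline{\hat w(\xi)}\,|\xi|^{-1}d\xi. \tag{13}$$

The function $w=(-\nabla^2)^{1/2}\psi$ and all its derivatives are bounded and $O(|x|^{-4})$. Hence a multiple $g$ of $Xw$ is smooth and satisfies (4). Conversely, for smooth $g$, Fubini's theorem gives (4) with $\pi\psi(x)$ equal, on $B$, to the mean of $g$ over the lines through $x$.

Suppose that $w\in L_2$ has compact support and integrates to zero over each cube of a grid of mesh $\delta$. Poincaré's inequality gives $|\int w\phi|\le C\delta\|w\|_2\|\nabla\phi\|_2$ for every test function $\phi$, so $\||\xi|^{-1}\hat w\|_2\le C\delta\|w\|_2$. By (13) and the Cauchy–Schwarz inequality,

$$\|Xw\|^2_{L_2(\bar\nu)}\le C\delta\|w\|_2^2. \tag{14}$$

We next introduce coordinates. Write $g=g_1+g_2+g_3$, where $g_i$ is smooth and vanishes unless the unit direction $\theta$ of the line has $|\theta_i|\ge1/2$. The three parts of $T$ are treated separately, and we describe the third.

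Represent the line $\{(y+tb,t):t\in\mathbb R\}$ by $z=(y,b)\in\mathbb R^2\times\mathbb R^2$. With $u_t=u(\cdot,t)$, put

$$\mathcal Xu(z)=\int_{-1}^1u_t(y+tb)\,dt,\qquad\kappa=(1+|b|^2)^{1/2}.$$

Then $X\mu=\kappa\mathcal X\mu$ and $d\bar\nu=c\kappa^{-4}dz$. The third part of $T$ is

$$T_3(\mu)=\int G\,\mathcal X\mu\,dz,$$

where $G$ is $c\kappa^{-3}g_3$ times a smooth cutoff in $y$ that equals one for $|y|\le2$. We may take $G$ to be supported in $\{|y|\le3,\ |b|\le2\}$.

Let $\Omega$ be the bounded set of $z$ with $|b|\le3$ whose lines meet $B$. Under the uniform design, $Y$ has Lebesgue intensity $nq_\mu$ on $\Omega$, where $q_\mu=c\kappa^{-4}\exp(-\kappa\mathcal X\mu)$ lies between two positive constants.

For a Schwartz function $\chi(b)$, the Fourier transform of $\chi\mathcal Xu$ at $\zeta=(\xi,\eta)$ is

$$\widehat{\chi\mathcal Xu}(\xi,\eta)=\int_{-1}^1\hat u_t(\xi)\,\hat\chi(\eta-t\xi)\,dt. \tag{15}$$

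Since $\int_{-1}^1|\hat\chi(\eta-t\xi)|\,dt\le C/(1+|\xi|)$, the Cauchy–Schwarz inequality yields

$$|\widehat{\chi\mathcal Xu}(\xi,\eta)|^2\le\frac C{1+|\xi|}\int_{-1}^1|\hat u_t(\xi)|^2\,|\hat\chi(\eta-t\xi)|\,dt. \tag{16}$$

Let $r$ run over $1,2,4,\ldots$. Let $S_r$ be the Fourier multiplier $m_0(\xi/r)$, where $m_0$ is smooth and radial on $\mathbb R^2$, takes values in $[0,1]$, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Put $P_1=S_1$ and $P_r=S_r-S_{r/2}$ for $r\ge2$. These operators act on the slices $u_t$ and on the variable $y$. They commute with $\chi\mathcal X$ and are uniformly bounded on every $L_p$. If $u$ is a difference of two members of $\mathcal M_\beta$, then (5) and (16) give

$$\|P_ru\|_2\le Cr^{-\beta},\qquad\|\chi\mathcal XP_ru\|_2^2+\|\chi\mathcal X(u-S_ru)\|_2^2\le Cr^{-1-2\beta}. \tag{17}$$

## B Approximation of Sinograms

Fix a small $\epsilon>0$. We write $a\lessapprox b$ if $a\le C_\epsilon n^{c_0\epsilon}b$ for an absolute constant $c_0$.

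Put $\tau=\min(4\beta,1-4\beta)/100$ if $\beta<1/4$, and $\tau=1/100$ otherwise. Thus $\tau>0$ unless $\beta=0$. Define

$$e_n=n^{-\alpha-\tau},\qquad K=ne_n\ge n^{0.49},$$

and choose powers of two $r_-\asymp n^{1/25}$ and $r_+\asymp e_n^{-1/(1+2\beta)}$. Then

$$r^{1/2-4\beta}/K\le Ce_n\qquad(r_-\le r\le r_+). \tag{18}$$

Indeed, (18) says that $r^{1/2-4\beta}\le Cn^{1-2\alpha-2\tau}$. For $\beta\ge1/4$ this follows from $r_-^{-1/2}\asymp n^{-2\tau}$. For $\beta<1/4$ it follows from

$$\frac{(1-8\beta)_+}{5+4\beta}+\frac\tau2\le\frac{1-4\beta}{5+4\beta}-2\tau.$$

We use the three-dimensional case of Theorem 1.1 of Bourgain & Demeter (2017), with exponent four, in the following form. Let $Q$ run over the squares of a grid of mesh $\delta^{1/2}$ in a bounded part of the plane, and let $CQ$ denote a fixed concentric dilate. If $Z_Q$ has Fourier support in $\{(s,t,st+e):(s,t)\in CQ,\ |e|\le C\delta\}$, then for every $\epsilon>0$

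$$\Big\|\sum_QZ_Q\Big\|_4^4\le C_\epsilon\,\delta^{-1-\epsilon}\sum_Q\|Z_Q\|_4^4. \tag{19}$$

Dilated squares are allowed because the indices can be split into boundedly many classes with separated supports. We need the conical version of (19), which follows by the iteration of Pramanik & Seeger (2007).

**Lemma 1.** *Inequality (19) also holds for functions $Z_Q\in L_2(\mathbb R^4)$ with Fourier support in*

$$\{\varrho\,(1,s,t,st+e):C^{-1}\le\varrho\le C,\ (s,t)\in CQ,\ |e|\le C\delta\}.$$

*Proof.* Fix an integer $j$ and put $\gamma=\lfloor\delta^{-1/(2j)}\rfloor^{-2}$. A smooth partition of unity in the first frequency coordinate restricts $\varrho$ to an interval of length $O(\gamma)$, at the cost of a factor $C\gamma^{-4}$. After a dilation, $\varrho=1+O(\gamma)$.

Group the $Q$ by their centers into nested squares of sides $1,\gamma^{1/2},\ldots,\gamma^{j/2}$. Consider a group of side $L\ge\gamma^{(j-1)/2}$. A translation of $(s,t)$ is induced by a linear map of $\mathbb R^4$ that preserves $\varrho$ and $e$, so we may center the group at the origin. Its frequencies then satisfy

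$$(\zeta_2,\zeta_3)=(s,t)+O(\gamma L),\qquad\zeta_4=\zeta_2\zeta_3+O(\gamma L^2).$$

Fix the first spatial coordinate, rescale, apply (19) at scale $\gamma$, and integrate over the fixed coordinate. This separates the group into its subgroups at cost $C\gamma^{-1-\epsilon}$. After $j$ steps each group contains $O_j(1)$ squares $Q$. The total cost is at most $C_j\delta^{-1-\epsilon-4/j}$, and $j$ is arbitrary. ∎

The next lemma is the main step toward Theorem 1.

**Lemma 2.** *For each $\lambda\in[n^{-1/7},1]$ there is a finite family $\mathcal A_\lambda$ of functions on $\Omega$, with $\log|\mathcal A_\lambda|\lessapprox K\lambda^{-2}$, that has the following property. If $u$ is a difference of two members of $\mathcal M_\beta$, then some $A\in\mathcal A_\lambda$ satisfies*

$$\int_\Omega(|\mathcal Xu-A|-\lambda)_+^4\,dz\lessapprox e_n. \tag{20}$$

*Proof.* We treat the low, high and intermediate frequencies in turn.

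*Low and high frequencies.* The function $\mathcal XS_{r_-}u$ is bounded and has Lipschitz constant $Cr_-$. Such functions on $\Omega$ have a uniform $\lambda/2$-net of log cardinality

$$C(r_-/\lambda)^4\le C\lambda^{-2}n^{4/25+2/7}\le CK\lambda^{-2}.$$

The function $\mathcal X(u-S_{r_+}u)$ is bounded. By (17), the integral of its fourth power over $\Omega$ is at most $Ce_n$.

*Splitting an intermediate frequency.* Fix $r_-<r\le r_+$ and put $a_t(x)=I_{\{|x|\le2\}}P_ru_t(x)$. Then $|a_t|\le C_1$ for a constant $C_1$. Since $u_t$ is supported in the unit disc, $P_ru_t-a_t$ is uniformly negligible.

Let $\tilde P_r=S_{2r}-S_{r/4}$, so that $\tilde P_rP_r=P_r$. Cut the quadrant $\xi_1\ge|\xi_2|$ into sectors on which $\xi_2/\xi_1$ lies in a grid interval $J$ of length $r^{-1/2}$. Treat the other three quadrants in the same way. This writes $\tilde P_r$ as a sum of convolutions with kernels $k_J$ satisfying

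$$\|k_J\|_2\le C_2r^{3/4},\qquad\|\nabla k_J\|_2\le Cr^{7/4},\qquad|k_J(x)|\le Cr/|x|.$$

The last bound holds because each multiplier has total variation $O(r)$.

Form a dictionary from the real and imaginary parts of $\pm k_J(x_0-\cdot)/(C_2r^{3/4})$, where $x_0\in n^{-3}\mathbb Z^2$ and $|x_0|\le n^3$. It has at most $n^C$ elements, each of $L_2$ norm at most one. Put $c_r=r^{-\beta}K^{-1/2}$, and note that $c_r\ge cn^{-1/2}$.

Start from $w=0$. While some dictionary element $h$ has $\langle a_t-w,h\rangle>c_r$, take the first such $h$ and replace $w$ by $w+c_rh$, restricted to $|x|\le2$ and clipped to $[-C_1,C_1]$. Restriction and clipping do not increase the distance to $a_t$. Each step therefore reduces $\|a_t-w\|_2^2$ by at least $c_r^2$.

Let $w_{r,t}$ be the final function, $N_{r,t}$ the number of steps, and $\rho_t=a_t-w_{r,t}$. These are measurable in $t$, and

$$\int_{-1}^1N_{r,t}\,dt\le CK,\qquad\|\rho\|_2^2\le Cr^{-2\beta},\qquad\|k_J*\rho_t\|_\infty\le Cr^{3/4}c_r.$$

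The stopping rule gives the last bound at the points $x_0$. The gradient and decay bounds for $k_J$ extend it to the whole plane.

*The remainder.* Choose a Schwartz function $\chi_0(b)$ with $|\chi_0|\ge1$ for $|b|\le3$ and with Fourier support in the unit disc. Cut $[-1,1]$ along a grid of mesh $r^{-1/2}$ into intervals $I$, and define

$$Z_{I,J}(y,b)=\chi_0(b)\int_I(k_J*\rho_t)(y+tb)\,dt.$$

Then $\|Z_{I,J}\|_\infty^2\le Cr^{1/2}c_r^2$, and (16) gives $\sum_{I,J}\|Z_{I,J}\|_2^2\le Cr^{-1-2\beta}$.

By (15), the frequencies of $Z_{I,J}$ satisfy $\eta=t\xi+O(1)$ for some $t\in I$. In the quadrant $\xi_1\ge|\xi_2|$, division by $r$ puts them in the form required by Lemma 1, with $\delta=1/r$ and $Q=J\times I$. The other quadrants are symmetric. Lemma 1 and (18) now give

$$\|\chi_0\mathcal X\tilde P_r\rho\|_4^4\lessapprox r\cdot r^{1/2}c_r^2\cdot r^{-1-2\beta}=r^{1/2-4\beta}/K\le Ce_n. \tag{21}$$

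*The structured part.* Put $u^\sharp_t=\sum_r\tilde P_rw_{r,t}$, where the sum is over the intermediate frequencies. Each $u_t^\sharp$ is bounded by $C\log n$ and has Lipschitz constant at most $Cn$. Draw $k=\lceil C\lambda^{-2}\log^3n\rceil$ independent uniform heights $t_i\in[-1,1]$. For each $z$, Hoeffding's inequality shows that

$$\Big|\frac2k\sum_{i=1}^ku^\sharp_{t_i}(y+t_ib)-\mathcal Xu^\sharp(z)\Big|\le\frac\lambda4$$

with probability at least $1-n^{-2}$. By Fubini's theorem and Markov's inequality, some draw satisfies this inequality outside a subset of $\Omega$ of measure $Cn^{-2}$, and also satisfies $\sum_{i,r}N_{r,t_i}\le CkK\log n$.

Round $t_i$ to a multiple of $n^{-2}$ in the argument $y+t_ib$ only. This changes the average by at most $C/n\le\lambda/4$. The resulting function is determined by the rounded heights and the lists of dictionary elements used. It therefore belongs to a fixed family of log cardinality $\lessapprox K\lambda^{-2}$.

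Let $\mathcal A_\lambda$ consist of the sums of a member of this family and a member of the low-frequency net. The exceptional set contributes $O(n^{-2}\log^4n)$ to (20). The high-frequency bound and the $O(\log n)$ instances of (21) complete the proof. ∎

## C Construction of $\hat T$ and Proof of Theorem 1

We begin with a fitting lemma.

**Lemma 3.** *Let $\mathcal N\subset\mathcal M_\beta$ be nonempty. Let $\mathcal H\subset L_2(\Omega)$ be a finite set of real functions, with weights $x_h$ satisfying $\sum e^{-x_h}\le n^{-2}$. From a Poisson process with intensity $mq_\mu$ one can select $\tilde\mu\in\mathcal N$ so that, if $\mu\in\mathcal N$, then with probability at least $1-2n^{-2}$*

$$\Big|\int_\Omega h\,(q_{\tilde\mu}-q_\mu)\Big|\le C\|h\|_2(x_h/m)^{1/2}\quad\text{for all }h\in\mathcal H.$$

*Proof.* Discard $h=0$. Let $h'$ be $h$ set to zero where $|h|>\|h\|_2(m/x_h)^{1/2}$. Then $\|h-h'\|_1\le\|h\|_2(x_h/m)^{1/2}$.

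Bernstein's inequality for Poisson integrals (Reynaud-Bouret 2003) shows that, with probability at least $1-2e^{-x_h}$,

$$\Big|\frac1m\int h'\,dY-\int h'q_\mu\Big|\le\Big(\frac{2x_h}m\int h'^2q_\mu\Big)^{1/2}+\frac{\|h'\|_\infty x_h}{3m}\le C\|h\|_2\Big(\frac{x_h}m\Big)^{1/2}.$$

From a countable $L_2$-dense subset of $\mathcal N$, select the first element that satisfies all the final bounds with $2C$ in place of $C$. If there is none, select a fixed element. The union bound and the triangle inequality give the result. ∎

Thin $Y$ into independent processes $Y_1,Y_2,Y_3$ with exposures $n_1=n_2=n/\log n$ and $n_3=n-2n_1$. The first two produce pilots $\mu_1$ and $\mu_2$. We write $q$, $q_1$, $q_2$ for the intensities belonging to $\mu$, $\mu_1$, $\mu_2$.

**The first pilot.** Apply Lemma 3 to $Y_1$ with $\mathcal N=\mathcal M_\beta$. The test functions are the indicators of $\{A>2\lambda\}$ and $\{A<-2\lambda\}$, for $A\in\mathcal A_\lambda$ and dyadic $\lambda\in[n^{-1/7},1]$. Their weights are $\log(2|\mathcal A_\lambda|)+3\log n$. We claim that, on the event of that lemma,

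$$\int_\Omega|\mathcal X(\mu-\mu_1)|^4\le\bar e_n \tag{22}$$

for a deterministic $\bar e_n\lessapprox e_n$.

*Proof of (22):* Take $A$ from Lemma 2 for $u=\mu-\mu_1$. Put $Z=(|\mathcal Xu-A|-\lambda)_+$ and $E=\{A>2\lambda\}$. The difference $q_1-q$ is $\mathcal Xu$ times a factor lying between two positive constants. On $E$ we have $\mathcal Xu\ge\lambda-Z$, and hence $q_1-q\ge c\lambda-CZ$. Integrating over $E$ and using Lemma 3 gives

$$\lambda|E|\lessapprox|E|^{3/4}e_n^{1/4}+|E|^{1/2}e_n^{1/2}\lambda^{-1}.$$

Therefore $\lambda^4|E|\lessapprox e_n$. Now $\{\mathcal Xu>4\lambda\}\subset E\cup\{Z>\lambda\}$, and negative values are treated in the same way. Thus $\lambda^4|\{z\in\Omega:|\mathcal Xu|>4\lambda\}|\lessapprox e_n$.

Sum over the dyadic levels, recalling that $\mathcal Xu$ is bounded. Values below $8n^{-1/7}$ contribute at most $Cn^{-4/7}\le Ce_n$. This proves (22).

**The second pilot.** Let $\sigma\asymp n^\epsilon$ be a power of two, and let $\Pi$ be the Fourier projection onto

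$$\Gamma=\Big\{(\xi,\eta):\min_{|t|\le1}|\eta-t\xi|\le\sigma\Big\}.$$

For $\zeta\in\Gamma$ with $|\xi|\ge2\sigma$, put $t(\zeta)=\xi\cdot\eta/|\xi|^2$, and let $\varphi(\zeta)\in\mathbb R/\pi\mathbb Z$ be the direction of $\xi$. Then $|t(\zeta)|\le3/2$ and $|\eta-t(\zeta)\xi|\le\sigma$.

For dyadic $r\in[4\sigma,n]$ put $d=\sigma/r$. An *$r$-rectangle* is a set $S=I\times J$, where $I\subset[-2,2)$ is a dyadic interval of length $L\in[d,1]$ and $J$ is one of $L/d$ equal arcs partitioning $\mathbb R/\pi\mathbb Z$. Let $\Pi_S$ be the projection onto $\{\zeta\in\Gamma:(t,\varphi)\in S\}$. For $r<4\sigma$ we use a single rectangle, with $\Pi_S=\Pi$.

In every case the multiplier of $\Pi_SP_r$ is supported on a set of volume at most $C\sigma^2r^2$. For $r\ge4\sigma$, this is because $\xi$ ranges over an area $Cr^2d/L$ and, given $\xi$, $\eta$ ranges over an area $CrL\sigma$. The convolution kernel $k_{r,S}$ of $\Pi_SP_r$ therefore has $L_2$ norm at most $C\sigma r$.

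Fix a smooth $\chi(b)$ that equals one for $|b|\le2$ and vanishes for $|b|\ge3$. Conditionally on $Y_1$, apply Lemma 3 to $Y_2$ with

$$\mathcal N=\Big\{\mu'\in\mathcal M_\beta:\int_\Omega|\mathcal X(\mu'-\mu_1)|^4\le\bar e_n\Big\}.$$

The test functions are the real and imaginary parts of $k_{r,S}(z_0-\cdot)\chi/(\kappa q_1)$, for all $r\le n$, all $r$-rectangles, and all $z_0\in n^{-3}\mathbb Z^4$ with $|z_0|\le5$. There are at most $n^C$ of them, so the weights can be $C\log n$.

From now on we work on the event that both applications of Lemma 3 succeed. Its probability is at least $1-4n^{-2}$. Put

$$u=\mu-\mu_2,\qquad F=\chi\mathcal Xu,\qquad V=\chi\,(q_2-q)/(\kappa q_1),$$

where $F$ and $V$ vanish outside $\Omega$. Expanding $q/q_1$ and $q_2/q_1$ to first order and using (22) gives

$$\|F\|_4^4\lessapprox e_n,\qquad\|V-F\|_2^2\lessapprox e_n. \tag{23}$$

Lemma 3 gives

$$|\Pi_SP_rV(z)|\lessapprox rn^{-1/2}\qquad(|z|\le4). \tag{24}$$

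It does so first at the grid points, and then everywhere because $|\nabla\Pi_SP_rV|\le C\sigma rn$. We claim that these bounds imply

$$\Big|\int G\kappa^2F^3\Big|\lessapprox e_n. \tag{25}$$

*Proof of (25):* Write $F_r=P_rF$. By (17) and (23), replacing $F$ by $\sum_{r\le n}F_r$ changes the integral by at most $Cn^{-1/2}\|F\|_4^2\lessapprox e_n$. It remains to bound $O(\log^3n)$ integrals $\int G\kappa^2F_rF_{r'}F_{r''}$ with $r\le r'\le r''$.

By (16), $\|F-\Pi F\|_2$ is negligible. Hence $\|F_r-\Pi P_rV\|_2\lessapprox e_n^{1/2}$. Also $\|F_{r'}\|_4\|F_{r''}\|_4\lessapprox e_n^{1/2}$, so Hölder's inequality allows us to replace $F_r$ by $\Pi P_rV$.

Choose $G_\sigma$ with Fourier support in $|\zeta|\le\sigma$ such that $\|G_\sigma-G\kappa^2\|_\infty$ is negligible. Up to negligible errors, we are left with

$$\mathcal I=\int G_\sigma\,(\Pi P_rV)\,(\Pi F_{r'})\,(\Pi F_{r''}).$$

We show that

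$$|\mathcal I|\lessapprox rn^{-1/2}\|F_{r'}\|_2\|F_{r''}\|_2. \tag{26}$$

Since $G_\sigma$ is negligible for $|z|>4$, (24) gives $\|G_\sigma\Pi_SP_rV\|_\infty\lessapprox rn^{-1/2}$. This proves (26) when $r<4\sigma$.

Let $r\ge4\sigma$. Only triples of frequencies with $|\zeta_1+\zeta_2+\zeta_3|\le\sigma$ contribute to $\mathcal I$. Write $\xi_i,t_i,\varphi_i$ for their coordinates. Then $|\xi_1|\asymp r$, $|\xi_2|\asymp|\xi_3|\asymp r'$, and

$$\xi_1+\xi_2+\xi_3=O(\sigma),\qquad(t_1-t_2)\xi_1+(t_3-t_2)\xi_3=O(\sigma).$$

The second relation gives the first inequality below. Taking the planar cross product of the first relation with $\xi_2$ gives the second inequality. For the third, take the cross product of the second relation with $\xi_3$, and use $\xi_1\wedge\xi_3=-\xi_1\wedge\xi_2+O(\sigma r)$. We obtain

$$\begin{gathered}|t_3-t_2|\le C(|t_1-t_2|+d),\qquad|\varphi_3-\varphi_2|\le C(|\varphi_1-\varphi_2|+d),\\ |t_1-t_2|\,|\varphi_1-\varphi_2|\le Cd.\end{gathered} \tag{27}$$

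We now use a Whitney decomposition, as in restriction theory for the saddle (Vargas 2005). Partition $[-2,2)^2$ into products $I\times I'$ of dyadic intervals of a common length $L\in[d,1]$. On each product $|t_1-t_2|\le4L$, and $|t_1-t_2|\ge L$ unless $L=d$. Subdivide both angles into $L/d$ arcs. This partitions the first two frequencies according to pairs $(S,S')$ of $r$-rectangles.

By (27), a pair contributes only if $S'$ lies in a fixed dilate $S^*$ of $S$, and then $(t_3,\varphi_3)\in S^*$ as well. Therefore

$$\mathcal I=\sum_{(S,S')}\int G_\sigma\,(\Pi_SP_rV)\,(\Pi_{S'}F_{r'})\,(\Pi_{S^*}F_{r''}),$$

where the sum is over these pairs. For each $L$, every $S'$ occurs boundedly often and the sets $S^*$ have bounded overlap. The Cauchy–Schwarz inequality and Plancherel's theorem, summed over the $O(\log n)$ values of $L$, give (26).

By (17) and (23), the right side of (26) is $\lessapprox n^{-1/2}\min(r^{-2\beta},re_n^{1/2})$. If $\beta<1/4$, this is at most $n^{-1/2}\le e_n$. If $\beta\ge1/4$, the minimum is at most $\min(r^{-1/2},rn^{-1/4})\le n^{-1/12}\le n^{-\tau}$. This proves (25).

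**The estimator.** Let $R=\lceil n^{2/(5+4\beta)}\rceil$ and divide $[-1,1]^3$ into $R^3$ equal cubes. Let $\mathcal Q$ be the orthogonal projection of $L_2(\Omega)$ onto the functions $\mathcal Xw$, where $w$ is constant on each cube and zero elsewhere. Let $G_1$ denote multiplication by $G\kappa/2$, and put

$$\mathcal K=G_1\mathcal Q+\mathcal QG_1-\mathcal QG_1\mathcal Q.$$

This operator has bounded norm and rank at most $2R^3$, so its kernel satisfies $\iint\mathcal K^2\le CR^3$. On $\Omega$ define the signed measure $\hat U(dz)=\kappa^{-1}\{dz-Y_3(dz)/(n_3q_2)\}$. We estimate $T_3$ by

$$\hat T_3=T_3(\mu_2)+\int G\,d\hat U+\iint_{z\ne z'}\mathcal K(z,z')\,\hat U(dz)\,\hat U(dz').$$

The estimator $\hat T$ is the sum of the three estimators of this form.

*Proof of (8) and (9):* Condition on $Y_1$ and $Y_2$. The mean of $\hat U$ has density $U=(1-e^{-\kappa\mathcal Xu})/\kappa$. Taylor's formula gives

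$$\mathcal Xu=U+\kappa U^2/2+\kappa^2(\mathcal Xu)^3/3+O(|\mathcal Xu|^4).$$

The double integral has mean

$$\langle U,\mathcal KU\rangle=\frac12\int_\Omega G\kappa\{U^2-(U-\mathcal QU)^2\}.$$

Let $w$ equal the average of $u$ on each cube. Then $\|u-w\|_2\le CR^{-\beta}$ by (5), and (14) yields

$$\|U-\mathcal QU\|_2^2\le\|U-\mathcal Xw\|_{L_2(\Omega)}^2\le CR^{-1-2\beta}+C\bar e_n.$$

Together with (25), these facts bound the conditional bias of $\hat T_3$ by $CR^{-1-2\beta}+Cn^{c_0\epsilon}e_n$.

Put $N=\hat U-U\,dz$. The centered estimator equals

$$\int G\,dN+2\int\mathcal KU\,dN+\iint_{z\ne z'}\mathcal K\,dN\,dN. \tag{28}$$

By the isometries for compensated Poisson integrals (Last & Penrose 2018, Ch. 12), the three terms have variances at most $C/n$, $C\|U\|_2^2/n$ and $CR^3/n^2$.

Both $R^{-1-2\beta}$ and $R^{3/2}/n$ have order $n^{-(4\beta+2)/(4\beta+5)}$. If a pilot fails, the conditional mean squared error is still bounded, so that event contributes $O(n^{-2})$. For $\beta=0$ we obtain (9), since $\epsilon$ is arbitrary. For $\beta>0$, choosing $c_0\epsilon<\tau$ gives (8).

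*Proof of (10):* If $\beta>1/4$, the bias and the last two terms of (28) are $o_P(n^{-1/2})$. Let $\tilde f_i$ be the signal of the second pilot used for $g_i$. The three leading terms add up to

$$-n_3^{-1}\int\sum_i(g_i/\tilde f_i)\,(dY_3-n_3f\,d\nu_0).$$

The integrand is independent of $Y_3$ and converges in probability to $g/f$ in $L_2(\nu_0)$. Since $n_3/n\to1$, the central limit theorem for Poisson integrals gives (10). ∎

## D Proof of Theorem 2

Changing the sign of $\psi$ if necessary, choose an interior point $x_0$ of $B$ with $\psi(x_0)>0$. Let $r_0>0$ be a small constant such that $B(x_0,4r_0)\subset B$ and $\psi\ge\psi(x_0)/2$ on that ball. Let $\varrho(x)=r_0^{-3}\varrho_1\{(x-x_0)/r_0\}$, where $\varrho_1$ is a fixed smooth radial probability density supported in $B$. Choose a smooth $\mu_0$ that is a positive constant on $B(x_0,3r_0)$ and has $2\mu_0\in\mathcal M_\beta$. Write $f_0=e^{-X\mu_0}$.

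For every design, the data laws under $\mu_0$ and $\mu_0+cn^{-1/2}\varrho$ have Hellinger distance $O(c)$. Le Cam's two-point argument gives $\mathcal R_n(\nu)\ge c'n^{-1/2}$. We may therefore assume that $\beta<1/4$.

We need two tools. The first is Abel inversion. If $k$ is a smooth radial function on $\mathbb R^2$ supported in a disc of radius at most one, there is a radial $\gamma$ on $\mathbb R^3$, supported in the ball of the same radius, with

$$X\gamma(\ell)=k\{{\rm dist}(0,\ell)\},\qquad\int\gamma=\int k,\qquad\|\gamma\|_{C^1}\le C\|k\|_{C^5}. \tag{29}$$

Explicitly, $\gamma(x)=-\pi^{-1}\int_{|x|}^\infty k'(s)(s^2-|x|^2)^{-1/2}ds$. The norm bound follows from $\hat\gamma(\xi)=\hat k(|\xi|)$. The second tool is the following lemma.

**Lemma 4.** *Let $W$ be a standard Gaussian vector or white noise. Let $F_W\ge0$ be a bounded random function of the line with $EF_W=f_0$. Suppose that $W\mapsto F_W\in L_2(\nu)$ has Lipschitz constant $L$ for the Euclidean or Cameron–Martin norm, and that $E\|F_W-f_0\|_{L_2(\nu)}^2\le\varsigma^2$. If $nL(L+\varsigma)$ is less than a small constant depending only on $M$, then the mixed Poisson process with intensity $nF_W\nu$ and the Poisson process with intensity $nf_0\nu$ are within $1/4$ in total variation.*

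*Proof.* With $W'$ an independent copy of $W$, the $\chi^2$ divergence satisfies

$$1+\chi^2=E\exp\Big\{n\int(F_W-f_0)(F_{W'}-f_0)f_0^{-1}\,d\nu\Big\}.$$

Given $W'$, the exponent is a centered function of $W$ with Lipschitz constant $CnL\|F_{W'}-f_0\|$. A centered $a$-Lipschitz function of $W$ has exponential moment at most $e^{a^2/2}$, by Gaussian concentration (Ledoux 2001). Hence

$$1+\chi^2\le E\exp(Cn^2L^2\|F_{W'}-f_0\|^2).$$

The same concentration inequality gives $\Pr(\|F_{W'}-f_0\|>\varsigma+Lt)\le e^{-t^2/2}$. Thus $\chi^2\le1/4$ under the stated condition. ∎

In each proof below we construct a random object whose data law is within $1/4+o(1)$ of the law under $\mu_0$. With probability $1-o(1)$ it belongs to $\mathcal M_\beta$, and its value of $T$ exceeds $T(\mu_0)$ by a multiple of the claimed rate. The lower bound then follows by the usual reduction to testing.

*Proof of (11):* Let $\phi\not\equiv0$ be smooth, radial and supported in $|x|<1/2$, with $\int\phi=0$. Let $x_i$ be the centers of the cubes of a grid of mesh $\delta$ that lie in $B(x_0,r_0)$. Their number has order $\delta^{-3}$. Put $\phi_i=c_1\delta^\beta\phi\{(\cdot-x_i)/\delta\}$. Let the $a_i$ be independent and uniform on $[-1,1]$, realized as Lipschitz functions of standard normal variables. Then

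$$\log Ee^{-a_iX\phi_i(\ell)}=\log\frac{\sinh X\phi_i(\ell)}{X\phi_i(\ell)}=c_1^2\delta^{2+2\beta}k_\delta\{{\rm dist}(x_i,\ell)/\delta\},$$

where $k_\delta\to(X\phi)^2/6\not\equiv0$ in $C^5$ as $\delta\to0$. By (29) this expression equals $X\gamma_i(\ell)$, where $\gamma_i=c_1^2\delta^{1+2\beta}\gamma_\delta\{(\cdot-x_i)/\delta\}$, $\|\gamma_\delta\|_{C^1}\le C$ and $\int\gamma_\delta\ge c$. Define

$$\mu=\mu_0+\sum_i(a_i\phi_i+\gamma_i).$$

Then $Ee^{-X\mu}=f_0$ exactly. The perturbation has supremum at most $Cc_1\delta^\beta$ and Lipschitz constant at most $Cc_1\delta^{\beta-1}$. Hence $\mu\in\mathcal M_\beta$ if $c_1$ is small. Since $\phi$ annihilates affine functions,

$$T(\mu)-T(\mu_0)\ge c\delta^{1+2\beta}-C\delta^{2+\beta}.$$

By (14), Lemma 4 applies to $F_W=e^{-X\mu}$ with $L=C\delta^{2+\beta}$ and $\varsigma=C\delta^{1/2+\beta}$. Its condition holds when $\delta$ is a small multiple of $n^{-2/(5+4\beta)}$. This proves (11).

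*Proof of (12):* Put $H=\log n$, $R=n^{2/(5+4\beta)}$ and $s_n=n^{-\alpha}H^{-7}$. Let $d\omega$ be the uniform probability on unit vectors.

*Choosing the grain size.* For $x\in B$, let $e_p(x)$ be a unit vector along the line from the source $p$ to $x$. Define

$$\Sigma_j(\omega,x)=\{p:|\omega\cdot e_p(x)|\le j/R\}.$$

Then $\int\varpi\{\Sigma_j(\omega,x)\}\,d\omega\le j/R$. Every source is at distance at least one from $B$, so the triangle inequality gives

$$\Sigma_j(\omega,y)\subset\Sigma_{3j+1}(\omega,x)\quad\text{if }x,y\in B\text{ and }|\omega\cdot(x-y)|\le1/R. \tag{30}$$

Let $\Lambda=\Lambda(\omega,x)$ be the least power of two such that $\Lambda\ge2$ and $\Lambda^2\ge R\,\varpi\{\Sigma_4(\omega,x)\}$. Then $\Lambda\le2R^{1/2}$, and $\int\Lambda^2\,d\omega\le C$ for every $x$.

*The random texture.* Let $A_\omega=H\{{\rm Id}+(R-1)\omega\omega^T\}$. Draw $\omega$ uniformly and, independently, $x$ from $\varrho$. Given these, draw $x'$ from the normal law with mean $x$ and covariance $(1-\Lambda^{-2})A_\omega^{-2}/2$. Write $da$ for the law of $a=(\omega,x,x')$, and set

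$$\phi_a(y)=\exp\{-\tfrac12\Lambda^2|A_\omega(y-x')|^2+i\Lambda H\,\omega\cdot A_\omega(y-x')\}.$$

Let $W=(W_1,W_2)$ be a pair of independent white noises on $L_2(da)$. For a number $w$ to be chosen, define the Gaussian field

$$u=w\int\Lambda^2\{{\rm Re}\,\phi_a\,W_1(da)+{\rm Im}\,\phi_a\,W_2(da)\}.$$

For a line with direction $\theta$, Gaussian integration gives

$$|X\phi_a|^2=\Lambda^{-1}k_\omega(\theta)\,X(|\phi_a|^2),\qquad k_\omega(\theta)=\frac{2\sqrt\pi}{|A_\omega\theta|}\exp\Big\{-H^2\frac{(\omega\cdot A_\omega\theta)^2}{|A_\omega\theta|^2}\Big\}. \tag{31}$$

The average of $|\phi_a(y)|^2$ over $x'$ is $\Lambda^{-3}e^{-|A_\omega(y-x)|^2}$. The powers of $\Lambda$ therefore cancel in the variance of a line integral:

$$v(\ell):={\rm var}\,Xu(\ell)=w^2\int k_\omega(\theta)\,X\big(\varrho*e^{-|A_\omega\cdot|^2}\big)(\ell)\,d\omega. \tag{32}$$

In particular $v$ does not depend on the design. By rotation invariance, it depends only on ${\rm dist}(x_0,\ell)$.

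Choose $w$ so that

$$w^2\int k_\omega(\theta)\,d\omega\int e^{-|A_\omega y|^2}dy=s_n.$$

The second integral is $\pi^{3/2}/(H^3R)$. The first is at least $c/(H^2R)$, as is seen by restricting it to $|\omega\cdot\theta|\le1/(HR)$. Hence $w^2\le CH^5R^2s_n$.

We also record two localization facts. Outside a negligible set of $a$, the function $\phi_a$ and its line integrals have negligible contributions from outside the ellipsoid

$$\mathcal E=\{y:|A_\omega(y-x)|\le Hr_0\}\subset B(x_0,2r_0)\cap\{y:|\omega\cdot(y-x)|\le1/R\}.$$

Also, by (31), $X\phi_a$ is negligible on lines with $|\omega\cdot\theta|>1/R$.

*Matching the mean.* For each fixed direction $\theta$, (32) has the form $s_nX(\varrho*P_\theta)$ with $P_\theta$ a probability measure. Its derivatives in the offset of the line are thus controlled by those of $\varrho$. Cut $v$ off smoothly between distances $2r_0$ and $3r_0$, which changes it negligibly. After rescaling by $3r_0$, (29) gives a function $\gamma$ supported in $B(x_0,3r_0)$ with the following properties:

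- $X\gamma-v/2$ and $\int\gamma-s_n/2$ are negligible;
- $\|\gamma\|_{C^1}=O(s_n)$;
- $\|\gamma\|_1\le Cs_n$, with $C$ independent of $r_0$.

For small $r_0$ it follows that $\int\psi\gamma\ge cs_n$.

Let $\chi_1$ be smooth, equal to one on $B(x_0,2r_0)$, and supported in $B(x_0,3r_0)$. Our random object is

$$\mu=\mu_0+\chi_1u+\gamma.$$

*Membership and separation.* The Fourier transform of $\phi_a$ satisfies

$$|\hat\phi_a(\xi)|^2=C(\Lambda^3H^3R)^{-2}\exp\{-|\Lambda^{-1}A_\omega^{-1}\xi-H\omega|^2\}. \tag{33}$$

Apart from a negligible tail, it is carried by frequencies with $|\xi|\asymp\Lambda H^2R$ whose angle with $\omega$ is at most $1/R$. Hence $\int\psi\chi_1u$ has negligible variance, and $T(\mu)-T(\mu_0)\ge cs_n$ with probability $1-o(1)$.

By (33), the expected squared Sobolev norm of $u$ of order $\beta$ is at most

$$Cw^2R^{2\beta-1}\int\Lambda^{1+2\beta}da\le CH^5s_nR^{1+2\beta}=CH^{-2}.$$

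For $y\in B$,

$${\rm var}\,u(y)=w^2\iint\Lambda(\omega,x)\,e^{-|A_\omega(y-x)|^2}\varrho(x)\,dx\,d\omega.$$

Points with $|\omega\cdot(y-x)|>1/R$ contribute negligibly. For the others, (30) gives $\Lambda^2\le4+4R\,\varpi\{\Sigma_{13}(\omega,y)\}$. Thus ${\rm var}\,u(y)\le Cw^2/R\le CH^{-2}$.

The derivatives of $u$ up to order three have variances at most $n^C$. By Sobolev's and Markov's inequalities, $\sup_B|\nabla u|\le n^{C'}$ with probability $1-o(1)$. A Gaussian union bound over a grid of polynomial size now gives $\sup_B|u|=O_P(H^{-1/2})$. Therefore $\mu\in\mathcal M_\beta$ with probability $1-o(1)$.

*Sensitivity of the scan.* We show that

$${\rm var}\int h\,Xu\,d\nu\le Cs_nR^{-3}\quad\text{whenever }\|h\|_{L_2(\nu)}\le1. \tag{34}$$

For each beam, $X$ maps $L_2(B)$ into $L_2(\nu_p)$ with norm at most $CC_0^{1/2}$. This follows from the Cauchy–Schwarz inequality along lines, together with polar coordinates about $p$, or Fubini's theorem for a parallel beam. So there are functions $h_p\in L_2(B)$ such that $\int h\,X\phi\,d\nu_p=\int h_p\phi$ for all $\phi\in L_2(B)$, and $\int\|h_p\|_2^2\,\varpi(dp)\le C$.

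By the localization facts, only lines that meet $\mathcal E$ and have $|\omega\cdot\theta|\le1/R$ matter for $X\phi_a$. By (30), their sources lie in $\Sigma_4(\omega,x)$, which has $\varpi$-measure at most $\Lambda^2/R$. Up to negligible terms, the Cauchy–Schwarz inequality gives

$$\Big|\int h\,X\phi_a\,d\nu\Big|^2\le\frac{\Lambda^2}R\int\Big|\int h_p\phi_a\Big|^2\varpi(dp).$$

Restrict $da$ to one value of $\Lambda$. Given $\omega$, the restricted law of $x'$ has density at most $\sup\varrho$. For each fixed $\xi$, the expression (33) is negligible outside a set of $\omega$ of measure $CR^{-2}$. Plancherel's theorem in $x'$ therefore bounds the restricted integral of $|\int h_p\phi_a|^2$ by $C\Lambda^{-6}H^{-6}R^{-4}\|h_p\|_2^2$.

This value of $\Lambda$ thus contributes at most

$$Cw^2\Lambda^4\cdot\Lambda^2R^{-1}\cdot\Lambda^{-6}H^{-6}R^{-4}\le CH^{-1}s_nR^{-3}$$

to the variance in (34). There are $O(H)$ values of $\Lambda$, which proves (34).

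*Conclusion.* Let $[\,\cdot\,]$ denote clipping to $[-1,1]$, and put

$$F_W=f_0\,e^{-[Xu]}\big/Ee^{-[Xu]}.$$

By (34) and the bound $\sup v\le Cs_n$, Lemma 4 applies with $L^2=Cs_nR^{-3}$ and $\varsigma^2=Cs_n$. Indeed,

$$nL(L+\varsigma)\le Cns_nR^{-3/2}=CH^{-7}.$$

Finally, $\log Ee^{-[Xu]}-X\gamma$ is negligible, and so is $E|[Xu]-X(\chi_1u)|$, uniformly in the line. Hence the expectation of $n\|F_W-e^{-X\mu}\|_{L_1(\nu)}$ on the event $\{\mu\in\mathcal M_\beta\}$ tends to zero. This $L_1$ quantity bounds the total variation distance between the corresponding Poisson processes. The data law under our random object, conditioned to lie in $\mathcal M_\beta$, is therefore within $1/4+o(1)$ of the law under $\mu_0$. All the bounds are uniform in the design, and (12) follows. ∎

## E Proof of Theorem 3

In each of the three coordinate systems of Appendix A, cover the support of $G$ by grid cubes of side $h$. Choose $h$ so that the total number of cubes is $m\asymp h^{-4}\asymp n/\log^2n$. Draw one uniform point $z_j$ from each cube, independently, and expose its line to $k=n/m$ photons on average.

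Let $H(y)=\sum_{i=1}^y1/i$, and let $\gamma_E$ be Euler's constant. We estimate $T_3$ by

$$h^4\sum_j\frac{G(z_j)}{\kappa(z_j)}\{\log k+\gamma_E-H(y_j)\},$$

and the other two parts in the same way.

If $y$ is Poisson with mean $\lambda\ge1$, then

$$EH(y)=\int_0^1\frac{1-e^{-\lambda t}}t\,dt=\log\lambda+\gamma_E+O(e^{-\lambda}).$$

The Poisson Poincaré inequality (Last & Penrose 2018, Ch. 18) gives ${\rm var}\,H(y)\le\lambda E(y+1)^{-2}\le2/\lambda$. Here $\lambda\ge ke^{-2M}$. Given the $z_j$, the estimator thus has variance at most $Ch^8m/k\le C/n$, and its mean differs negligibly from $h^4\sum_j(G\,\mathcal X\mu)(z_j)$.

This last sum is unbiased for $T_3(\mu)$. Its variance is $h^4$ times the squared $L_2$ distance between $G\,\mathcal X\mu$ and its cube averages. By (16) and $|\eta|\le|\xi|+|\eta-t\xi|$, the function $G\,\mathcal X\mu$ has bounded Sobolev norm of order $1/2$ on $\mathbb R^4$. The squared distance is therefore at most $Ch$, and the variance is $O(h^5)=o(1/n)$. ∎
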